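# Envelope indices: a common source of efficiency gains in multivariate linear regression

Claude

*Autonomous unpublished manuscript*

## Summary

Envelopes, partial envelopes, inner envelopes and reduced-rank regression all lower the asymptotic variance of the coefficient estimator in normal multivariate linear regression. We ask what any other model of this kind could achieve. With $r$ responses and $p$ predictors, consider a smooth model that is invariant under orthogonal transformations of the response and leaves the error covariance unrestricted on all but $q$ dimensions of the envelope. We prove that, on a dense open subset of the model, its asymptotic covariance matrix agrees with that of one member of an explicit finite family, up to a matrix of rank at most $2pq+p(p+1)/2$. This bound does not involve $r$, and is informative when $q$ is small relative to $r$. For $p\geqslant2$ and $q\geqslant1$ it cannot be lowered by more than $q+1$.

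The family is described by the controllability indices of the error covariance and the coefficients. It arises by weakening one independence condition of the inner envelope model, and it gives gains in regressions where envelopes and inner envelopes give none. A closed-form estimator attains the variance of the appropriate member at every fixed parameter value, and so matches all the models above simultaneously, up to the stated rank.

*Some key words:* Controllability index; Envelope model; Freiman's lemma; Inner envelope; Krylov subspace; Reducing subspace.

## 1. Introduction

Consider $n$ independent observations from the regression
$$Y=\alpha+\beta X+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma),\tag{1}$$
where $Y\in\mathbb R^r$, $\beta\in\mathbb R^{r\times p}$, $\Sigma>0$, and the predictors $X\in\mathbb R^p$ are nonrandom and centred. We assume that $\Sigma_X=n^{-1}\sum_iX_iX_i^{\mathrm T}$ has a positive definite limit, denoted by the same symbol in limiting statements. The rank of $\beta$ is unrestricted.

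Cook et al. (2010) showed that $\beta$ can be estimated more precisely when its span lies in a proper reducing subspace of $\Sigma$, and Su & Cook (2011) applied the idea to a subset of the columns. Su & Cook (2012) then found a different source of gains, the inner envelope, which is a reducing subspace lying inside the span of $\beta$. It works even when the whole response is material, and its discovery raised the question of how many such constructions there are.

Later work combined envelopes with rank constraints (Cook et al., 2015), rescaling (Cook & Su, 2013) and regularization (Kwon & Zou, 2023), and freed the inner envelope from parametric assumptions (Ma et al., 2022); see Cook (2018) for a survey. Each of these papers proposes a method and compares it with its predecessors. We know of no result that limits what models not yet proposed could gain.

This article gives such a result for smooth models that do not refer to a coordinate system for $Y$. We make three contributions.

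(a) We partition the parameter space of (1) into finitely many smooth *index models*, and find their asymptotic variances in closed form.

(b) We show that a coordinate-free model of order $q$, as defined in §2, can improve on the index model only by a matrix of rank $2pq+p(p+1)/2$. At generic points of the model the two variances agree up to that rank. Thus, for fixed $p$ and $q$, every gain that grows with $r$ comes from the indices.

(c) We attain the variance of the index model without knowing the indices and without numerical optimization.

The main result, (b), says nothing when $2q+(p+1)/2\geqslant r$. It does not cover scaled or sparse envelopes, which use the coordinates of $Y$. As in Su & Cook (2012), efficiency is measured by pointwise asymptotic variance.

Several tools are borrowed. The indices and the associated polynomial bases come from linear systems theory (Brunovský, 1970; Popov, 1972; Forney, 1975) and are familiar in time series analysis (Hannan & Deistler, 1988). For nonsymmetric matrices, codimension counts like (9) below are known (Demmel & Edelman, 1995), as is the computation of indices by successive rank decisions (Van Dooren, 1981). The description of the envelope as a Krylov subspace appears in Cook et al. (2007, 2013). Our estimator is a linearized minimum distance estimator in the manner of Ferguson (1958). The proof of (b) uses Freiman's lemma on sumsets.

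We write $P_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$, and $P_\lambda$ for the projection onto the eigenspace of $\Sigma$ with eigenvalue $\lambda$. The eigenvalues, with multiplicity, are $\lambda_1,\ldots,\lambda_r$. The columns of $\beta$ are $\beta_1,\ldots,\beta_p$, their span is $\mathcal B$, and $\theta=(\beta,\Sigma)$. The Krylov subspaces are
$$\mathcal K_0=\{0\},\qquad \mathcal K_s=\mathcal B+\Sigma\mathcal B+\cdots+\Sigma^{s-1}\mathcal B .$$
We abbreviate $tI-\Sigma$ to $t-\Sigma$. A dagger denotes the Moore–Penrose inverse, and symmetric matrices are ordered by nonnegative definiteness. The least squares estimator is $\hat\beta$, and $S$ is the residual covariance matrix with divisor $n-p-1$. Proofs are in the Appendix.

## 2. Envelopes and coordinate-free models

A subspace $\mathcal S$ reduces $\Sigma$ if $\Sigma\mathcal S\subseteq\mathcal S$. The envelope $\mathcal E$ is the smallest reducing subspace containing $\mathcal B$, so $\mathcal E=\mathcal K_r$. Its dimension is denoted by $u$. A partial envelope is the envelope of some of the columns of $\beta$, and the inner envelope is the largest reducing subspace contained in $\mathcal B$.

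Su & Cook (2012) derived the inner envelope from an orthogonal decomposition $\mathbb R^r=\mathcal S_1\oplus\mathcal S_2\oplus\mathcal S_3$ whose projections $P_1,P_2,P_3$ satisfy
$$\text{(2a) } P_3Y\mid X\sim P_3Y,\qquad \text{(2b) } P_1Y\perp\!\!\!\perp(P_2Y,P_3Y)\mid X.\tag{2}$$
In their model $\beta$ has rank $p$, $\mathcal S_1$ is the inner envelope, and the three dimensions are $d$, $p-d$ and $r-p$.

The following definition isolates what these constructions share. By a model we mean any set $\mathcal M$ of pairs $(\beta,\Sigma)$.

**DEFINITION 1.** *A model $\mathcal M$ is coordinate-free if it contains $(O\beta,O\Sigma O^{\mathrm T})$ whenever it contains $(\beta,\Sigma)$ and $O$ is orthogonal. It is regular at $\theta\in\mathcal M$ if it is a smooth embedded submanifold near $\theta$. It has order at most $q$ at $\theta$ if there is a subspace $\mathcal U\subseteq\mathcal E$, of dimension at least $u-q$, such that $(\beta,\Sigma+E)\in\mathcal M$ for all sufficiently small symmetric $E$ with $\operatorname{span}(E)\subseteq\mathcal U$.*

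The envelope model, the reduced-rank model (Anderson, 1951) and their combination have order zero, whatever their dimensions. An inner or partial envelope model has order at most the dimension of its defining subspace.

The class is much larger than these examples. Suppose a model asserts the existence of $l$ auxiliary vectors such that the products $v^{\mathrm T}\Sigma^kv'$ $(0\leqslant k\leqslant h)$, among these vectors and the columns of $\beta$, satisfy any prescribed conditions. It is coordinate-free. It has order at most $(p+l)h$, since we may take $\mathcal U$ orthogonal to all $\Sigma^kv$ with $k<h$.

Let $J$ be the Fisher information for $\theta$ per observation. The corresponding squared length of a perturbation $(\Delta,E)$ is
$$\operatorname{tr}(\Sigma_X\Delta^{\mathrm T}\Sigma^{-1}\Delta)+\tfrac12\operatorname{tr}(\Sigma^{-1}E\Sigma^{-1}E).$$
For a linear space $T$ of perturbations, spanned in coordinates by the columns of $H$, let $V(T)$ be the block of $H(H^{\mathrm T}JH)^\dagger H^{\mathrm T}$ that corresponds to $\operatorname{vec}(\beta)$. The map $V$ is increasing, and additive over $J$-orthogonal sums. Its value on the whole space is the least squares variance $V_{\rm sm}=\Sigma_X^{-1}\otimes\Sigma$.

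If $T_{\mathcal M}$ is the tangent space of $\mathcal M$ at a regular point, then $V_{\mathcal M}=V(T_{\mathcal M})$ is the asymptotic variance of the maximum likelihood estimator of $\operatorname{vec}(\beta)$ (Shapiro, 1986). We summarize it by the *gain* $g_{\mathcal M}=g(T_{\mathcal M})$, where
$$g(T)=rp-\operatorname{tr}\{V_{\rm sm}^{-1}V(T)\}.\tag{3}$$
The gain is the reduction in total standardized variance from its least squares value $rp$. It is at most the codimension of $T$.

## 3. Envelope indices

### 3·1. *Motivation*

Condition (2b) sets to zero the $d(p-d)$ covariances between $P_1Y$ and $P_2Y$, and the $d(r-p)$ covariances between $P_1Y$ and $P_3Y$. Only the second group grows with $r$. We therefore discard the first and require
$$P_3Y\mid X\sim P_3Y,\qquad P_1Y\perp\!\!\!\perp P_3Y\mid X,\tag{4}$$
allowing any dimensions for the three subspaces. Equivalently, $\mathcal B+\Sigma\mathcal S_1\subseteq\mathcal S_1+\mathcal S_2$.

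Taking $\mathcal S_2=\{0\}$ gives the envelope model, and taking $\mathcal S_1=\{0\}$ gives reduced-rank regression. In general, none of the subspaces need reduce $\Sigma$. Every regression satisfies (4) with $\mathcal S_1=\{0\}$ and $\mathcal S_2=\mathcal B$, so the decompositions of interest have $\dim(\mathcal S_2)<p$.

### 3·2. *Definitions*

Run through the list
$$\beta_1,\ldots,\beta_p,\ \Sigma\beta_1,\ldots,\Sigma\beta_p,\ \Sigma^2\beta_1,\ldots$$
and *retain* each vector that is not in the span of its predecessors. If $\Sigma^k\beta_j$ is not retained, then neither is $\Sigma^{k+1}\beta_j$. Let $\kappa_j$ be the number of vectors retained from column $j$. Then
$$\dim(\mathcal K_s)=\sum_{j=1}^p\min(s,\kappa_j),\tag{5}$$
so the unordered list $\kappa=\{\kappa_1,\ldots,\kappa_p\}$ depends only on $\mathcal B$ and $\Sigma$.

**DEFINITION 2.** *The numbers $\kappa_1,\ldots,\kappa_p$ are the envelope indices of $\theta$. The index model $\mathcal M_\kappa$ is the set of all pairs whose unordered indices are $\kappa$.*

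These are the controllability indices of $(\Sigma,\beta)$. They record exactly which decompositions (4) exist.

**PROPOSITION 1.** *Let $0\leqslant m\leqslant p$. There is a decomposition satisfying (4), with $\dim(\mathcal S_1)\leqslant q$ and $\dim(\mathcal S_2)\leqslant p-m$, if and only if the $m$ smallest indices have sum at most $q$.*

**PROPOSITION 2.** *The indices have the following properties.*

(i) *Their sum is $u$, and exactly $p-\operatorname{rank}(\beta)$ of them are zero.*

(ii) *If $\beta$ has rank $p$ and the inner envelope has dimension $d$, then at least $d$ indices equal one.*

(iii) *If $m$ columns of $\beta$ have a partial envelope of dimension $u_1$, then the $m$ smallest indices have sum at most $u_1$.*

(iv) *They are unchanged when $\Sigma$ is replaced by $\Sigma+\beta\Psi\beta^{\mathrm T}+\sigma^2I$, where $\Psi\geqslant0$.*

For calculations we use polynomials. Given $a(t)=\sum_kt^ka_k$ with $a_k\in\mathbb R^p$, put
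$$\rho_a(\theta)=\sum_k\Sigma^k\beta a_k,\qquad z(t)=\sum_it^iz_i,\qquad z_i=\sum_{k>i}\Sigma^{k-1-i}\beta a_k.\tag{6}$$
Then $(t-\Sigma)z(t)=\beta a(t)-\rho_a(\theta)$. We call $a$ a *relation* if $\rho_a(\theta)=0$, and call $z$ its *companion*. With $a$ held fixed, the derivative of $\rho_a$ at $\theta$ is
$$\Phi_a(\Delta,E)=\sum_k\Sigma^k(\Delta a_k+Ez_k).$$

Collect $m$ relations $a_1(t),\ldots,a_m(t)$ as the columns of $A(t)$, and their companions as the columns of $Z(t)$. The coefficients of $t^k$ in the $j$th columns are written $a_{jk}$ and $z_{jk}$. We call $A$ a *system* if $A(t)$ and $Z(t)$ have no common nonzero null vector at any real $t$.

The $j$th *basic relation* is the relation of degree $\kappa_j$ that expresses $\Sigma^{\kappa_j}\beta_j$ in terms of the retained vectors. The basic relations form a system, by Lemma A1.

### 3·3. *Asymptotic variance of an index model*

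For a system $A$ with degrees $d_1,\ldots,d_m$, define
$$T_A=\{(\Delta,E):\Phi_{a_j}(\Delta,E)\in\mathcal K_{d_j+1}\ \ (j=1,\ldots,m)\},\qquad e(A)=\sum_{j=1}^m\dim(\mathcal K_{d_j+1}).$$
Let $L_j$ be an orthonormal basis matrix for $\mathcal K_{d_j+1}^\perp$, and let $L=\operatorname{diag}(L_1,\ldots,L_m)$. Put
$$C(t)=A(t)^{\mathrm T}\Sigma_X^{-1}A(t),\qquad D(t)=C(t)+Z(t)^{\mathrm T}\Sigma Z(t),\qquad \varphi_A(t)=\operatorname{tr}\{D(t)^{-1}C(t)\}.$$
Then $D(t)>0$ and $0\leqslant\varphi_A\leqslant m$. For a matrix polynomial $F(t)=\sum_kt^kF_k$ we write
$$\langle F\rangle=\sum_kF_k\otimes\Sigma^{k+1}=\sum_\lambda\lambda F(\lambda)\otimes P_\lambda .$$
The empty system is allowed, with $T_A$ the whole space and $\varphi_A=0$.

**PROPOSITION 3.** *For every system $A$, the space $T_A$ has codimension $mr-e(A)$, and*
$$V(T_A)=V_{\rm sm}-\langle\Sigma_X^{-1}A\rangle L\,(L^{\mathrm T}\langle D\rangle L)^{-1}L^{\mathrm T}\langle\Sigma_X^{-1}A\rangle^{\mathrm T}.\tag{7}$$
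*Moreover,*
$$\sum_{i=1}^r\varphi_A(\lambda_i)-e(A)\leqslant g(T_A)\leqslant\sum_{i=1}^r\varphi_A(\lambda_i).\tag{8}$$

**THEOREM 1.** *Every index model is regular at each of its points and has codimension*
$$p(r-u)+\sum_{i,j}\max(\kappa_i-\kappa_j-1,\,0).\tag{9}$$
*Its tangent space $T_\kappa$ equals $T_A$, where $A$ is the system of basic relations. Its asymptotic variance $V_\kappa$ is therefore (7), and its gain $g_\kappa$ satisfies (8).*

No condition on the multiplicities of the eigenvalues is needed. To interpret (8), evaluate the relations at $(\hat\beta,S)$ and project the result on an eigenvector of $\Sigma$. The matrix $C(\lambda)$ represents the variation due to $\hat\beta$, and $Z(\lambda)^{\mathrm T}\Sigma Z(\lambda)$ that due to $S$. The gain in that direction is the share due to $\hat\beta$.

By Proposition 2(i), the index model through $\theta$ lies within the envelope model, the reduced-rank model and their combination, each taken with its true dimension. Hence $V_\kappa$ is no larger than any of their variances.

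### 3·4. *Comparison with an arbitrary coordinate-free model*

The next theorem is our main result. Throughout,
$$c=2pq+p(p+1)/2 .$$

**THEOREM 2.** *Let $\mathcal M$ be a coordinate-free model that is regular and has order at most $q$ at $\theta$. Let $\kappa$ be the indices of $\theta$.*

(i) *There is a matrix $R$, with $0\leqslant R\leqslant V_{\rm sm}$ and $\operatorname{rank}(R)\leqslant c$, such that*
$$V_\kappa\leqslant V_{\mathcal M}+R .$$
*In particular, $g_{\mathcal M}\leqslant g_\kappa+c$.*

(ii) *The points near which the indices are constant on $\mathcal M$ form a dense open subset of $\mathcal M$. If $\theta$ is such a point, then $V_\kappa-V_{\mathcal M}$ is nonnegative definite with rank at most $c$. If also $u=r$, then near $\theta$ the model $\mathcal M$ is a submanifold of $\mathcal M_\kappa$ of codimension at most $c$.*

The matrices compared have dimension $rp$, whereas $c$ does not depend on $r$. When the whole response is material, which is the case that motivated the inner envelope, one formula describes the gain of every such model.

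**COROLLARY 1.** *Under the conditions of Theorem 2, suppose that $u=r$. Then there is a system $A$ of $m\geqslant0$ relations, with degrees summing to at most $q$, such that*
$$g_{\mathcal M}\leqslant\sum_{i=1}^r\varphi_A(\lambda_i)+c .$$
*If the indices are constant on $\mathcal M$ near $\theta$, then*
$$\Big|\,g_{\mathcal M}-\sum_{i=1}^r\varphi_A(\lambda_i)\Big|\leqslant c .$$
*In either case, $g_{\mathcal M}>c$ is possible only if (4) holds with $\dim(\mathcal S_1)\leqslant q$ and $\dim(\mathcal S_2)<p$.*

Thus the three-subspace decomposition of Su & Cook (2012), once weakened to (4), is necessary for a large gain, however the model was specified.

When $u=r$, the proof of Theorem 2 shows that $T_\kappa\cap T_{\mathcal M}$ has codimension at most $c$ in $T_\kappa$. This statement does not involve $J$. In that case the theorem also holds for efficient minimum distance estimators based on any asymptotically normal estimator of $\theta$ with nonsingular covariance matrix, with $V_{\rm sm}$ replaced by the unconstrained variance.

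The constant is close to the best possible.

**PROPOSITION 4.** *Let $p\geqslant2$, $q\geqslant1$, $r\geqslant p(q+1)$ and $\epsilon>0$. There is a coordinate-free model $\mathcal M$, everywhere regular and of order at most $q$, that is a submanifold of codimension $c-1$ in an index model with $u=r$. At some point of $\mathcal M$,*
$$g_{\mathcal M}\geqslant g_\kappa+c-q-1-\epsilon .$$

### 3·5. *Estimation and selection of the indices*

Choose a maximum degree $h$ and a threshold $\tau_n$.

*Step* 1. Run through the vectors $S^k\hat\beta_j$ $(k\leqslant h)$ in the order of §3·2. Retain a vector if its distance from the span of those already retained exceeds $\tau_n$. Otherwise reject it, and skip the remaining vectors from column $j$.

*Step* 2. Regress each rejected vector $S^k\hat\beta_j$ on all retained vectors of exponent at most $k$. The coefficients define a polynomial $\hat a_j$ of degree $k$ whose residual is $\hat\rho_j=\rho_{\hat a_j}(\hat\beta,S)$. Let $\hat L_j$ be an orthonormal basis matrix for the orthogonal complement of the regressors.

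*Step* 3. Stack the residuals in a vector $\hat\rho$. Form the quantities of §3·3 from the $\hat a_j$, the $\hat L_j$, $\hat\beta$ and $S$, and set
$$\operatorname{vec}(\tilde\beta)=\operatorname{vec}(\hat\beta)-\langle\Sigma_X^{-1}\hat A\rangle\hat L\,(\hat L^{\mathrm T}\langle\hat D\rangle\hat L)^\dagger\hat L^{\mathrm T}\hat\rho .\tag{10}$$
If no vector is rejected, set $\tilde\beta=\hat\beta$.

**THEOREM 3.** *Assume (1) with $p$ fixed, and suppose that $\tau_n\to0$ and $\tau_n(n/r)^{1/2}\to\infty$.*

(i) *Let $r$ be fixed and $h=r$. For every fixed $(\beta,\Sigma)$,*
$$n^{1/2}\operatorname{vec}(\tilde\beta-\beta)\to N(0,V_\kappa)$$
*in distribution.*

(ii) *Let $h$ be fixed, and let $r$, $\beta$ and $\Sigma$ depend on $n$, with $r/n\to0$. Suppose that the norms of $\beta$, $\Sigma$ and $\Sigma^{-1}$ as operators are bounded. Suppose also that the matrix of retained vectors $\Sigma^k\beta_j$ $(k\leqslant h)$ has smallest singular value bounded away from zero. Let $A$ consist of the basic relations of degree at most $h$. Then, in Euclidean norm,*
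$$\operatorname{vec}(\tilde\beta-\beta)=\xi+O_p(r/n),$$
*where $E(\xi)=0$ and $V(T_A)/n\leqslant\operatorname{var}(\xi)\leqslant V(T_A)/(n-p-1)$.*

By Theorems 2(i) and 3(i), the single estimator $\tilde\beta$ matches, up to rank $c$, the maximum likelihood estimator of every coordinate-free model that is regular and of order at most $q$ at the true parameter. This holds simultaneously for all $q$.

Part (ii) covers growing $r$, where $c$ becomes negligible relative to $rp$. Its remainder is of smaller order than the least squares error, which has order $(r/n)^{1/2}$. If $u=r$ and $q\leqslant h$, then Theorem 2(i) remains true with this $V(T_A)$ in place of $V_\kappa$, as its proof shows.

Like any procedure based on consistent model selection, $\tilde\beta$ is not claimed to converge uniformly near points where the indices change.

## 4. Examples

### 4·1. *Gains without reducing subspaces*

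Let $p\geqslant2$ and $r\geqslant p+2$. Let $\Sigma$ have distinct eigenvalues, let $v$ be orthogonal to none of its eigenvectors, and take
$$\beta=(v,\Sigma v,\ldots,\Sigma^{p-1}v).$$
In the eigenbasis, the rows of $\beta$ are nonzero multiples of $(1,\lambda_i,\ldots,\lambda_i^{p-1})$, so any $p$ rows are linearly independent. Every reducing subspace therefore meets $\mathcal B$ in the smallest dimension possible. The rank is full, the inner envelope is $\{0\}$, and the envelope of every column is $\mathbb R^r$. None of the corresponding models gives any gain.

The indices, however, are $\{1,\ldots,1,r-p+1\}$, so the index model imposes $(p-1)(r-p-1)$ constraints. As $v$ is scaled towards zero, the companions vanish and $g_\kappa$ tends to this number. The total standardized variance falls from $rp$ to $r+p^2-1$, a reduction by a factor approaching $p$ for large $r$.

The signal need not be small. For $p=2$ and $\Sigma_X=I$, the relation is $a(t)=(t,-1)^{\mathrm T}$ with companion $v$, and (7) gives
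$$g_\kappa\geqslant(r-3)\min_i\frac{1+\lambda_i^2}{1+\lambda_i^2+v^{\mathrm T}\Sigma v}.$$
Suppose $r=50$, all $\lambda_i\geqslant3$, and $v^{\mathrm T}\Sigma v=\beta_2^{\mathrm T}\Sigma^{-1}\beta_2=1$. Then the total standardized variance falls from 100 to less than 58.

### 4·2. *The inner envelope*

Su & Cook (2012, §3·5) did not obtain an interpretable general form for their asymptotic variance. Proposition 3 supplies one for the gain, with an error that does not grow with $r$.

Let $\Gamma_1=\beta F$ be an orthonormal basis matrix for the inner envelope, with $\Sigma\Gamma_1=\Gamma_1\Omega_1$. Then $A(t)=F(t-\Omega_1)$ is a system with $Z(t)=\Gamma_1$. Put $G=F^{\mathrm T}\Sigma_X^{-1}F$. Away from the eigenvalues of $\Omega_1$,
$$\varphi_A(\lambda)=\operatorname{tr}\big[\{G+\Omega_1(\lambda-\Omega_1)^{-2}\}^{-1}G\big].$$

Differentiating $\Sigma\beta F=\beta F\Omega_1$ shows that the tangent space of the inner envelope model lies in $T_A$. That model imposes $d(r-p)$ constraints (Su & Cook, 2012, §3·6), while $T_A$ imposes $d\{r-\dim(\mathcal K_2)\}$. Since $\dim(\mathcal K_2)\leqslant2p-d$, the difference is at most $d(p-d)$. By (8), the gain of the inner envelope is within $2pd$ of $\sum_i\varphi_A(\lambda_i)$. Each eigenvalue far from those of $\Omega_1$ contributes nearly $d$.

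Also $T_\kappa\subseteq T_A$ by Lemma A1, so $\tilde\beta$ gives up at most $d(p-d)$ of this gain. In return it tolerates noise in the predictors. If the predictor actually applied differs from its nominal value by an independent $N(0,\Psi)$ error, then $\Sigma$ becomes $\Sigma+\beta\Psi\beta^{\mathrm T}$. When $0<d<p$, $\operatorname{span}(\Gamma_1)$ continues to reduce this matrix only for $\Psi$ in a proper linear subspace. By Proposition 2(iv), the index model remains correct for every $\Psi$.

## Appendix

### *Three lemmas*

Lemma A1(a) and (c) are the usual properties of a minimal polynomial basis (Forney, 1975).

**LEMMA A1.** *Let $a_1,\ldots,a_p$ be the basic relations.*

(a) *Their leading coefficients are linearly independent. The polynomials $t^ia_j(t)$ $(0\leqslant i\leqslant h-\kappa_j)$ form a basis for the relations of degree at most $h$.*

(b) *Any subset of the basic relations is a system.*

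(c) *The degrees in any system of $m$ relations sum to at least the sum of the $m$ smallest indices.*

(d) *If $A$ is a system with all degrees at most $h$, and $A^*$ consists of the basic relations of degree at most $h$, then $T_{A^*}\subseteq T_A$.*

*Proof.* (a) The leading coefficient of $a_j$ has entry one in position $j$. Its other nonzero entries are in positions $i$ with $\kappa_i>\kappa_j$. After sorting by index, these vectors form a unit triangular matrix, so the $a_j$ are independent over the field $\mathbb R(t)$. The listed polynomials are therefore independent over $\mathbb R$. By (5), their number is $p(h+1)-\dim(\mathcal K_{h+1})$, which is the dimension of the space of relations of degree at most $h$.

(b) It suffices to treat the full set $A=(a_1,\ldots,a_p)$. From (6),
$$Z(\lambda)v=\rho_b(\theta),\qquad b(t)=\{A(t)-A(\lambda)\}v/(t-\lambda).\tag{A1}$$
If $A(\lambda)v=0$ and $Z(\lambda)v=0$, then $b$ is a relation. By (a), $b=Aw$ for a polynomial vector $w$. Hence $v=(t-\lambda)w(t)$, which forces $v=0$.

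(c) Since $Z=(t-\Sigma)^{-1}\beta A$, the columns of a system are independent over $\mathbb R(t)$. By (a), at most $\#\{j:\kappa_j\leqslant h\}$ of them can have degree at most $h$. So the $i$th smallest degree is at least the $i$th smallest index.

(d) We have $\rho_{ta}=\Sigma\rho_a$, so $\Phi_{ta}=\Sigma\Phi_a$ when $a$ is a relation. By (a), a relation of degree $d\leqslant h$ has the form $a=\sum_jw_ja_j$, with $\deg(w_j)\leqslant d-\kappa_j$. On $T_{A^*}$, therefore, $\Phi_a=\sum_jw_j(\Sigma)\Phi_{a_j}\in\mathcal K_{d+1}$. □

**LEMMA A2.** *Let $\Gamma$ be a basis matrix for a subspace $\mathcal S$, and let $m$ be the nullity over $\mathbb R(t)$ of the pencil $(\beta,(\Sigma-t)\Gamma)$. There is a system of $m$ relations whose companions take values in $\mathcal S$ and whose degrees sum to at most $\dim(\mathcal S)$.*

*Proof.* We use Kronecker's canonical form (Gantmacher, 1959, Ch. XII). After multiplication on both sides by constant nonsingular matrices, a pencil of nullity $m$ is block diagonal, with exactly $m$ blocks that have a null vector. The $j$th of these has size $\epsilon_j\times(\epsilon_j+1)$, a coefficient of $t$ of rank $\epsilon_j$, and null vector $(1,-t,\ldots,(-t)^{\epsilon_j})^{\mathrm T}$.

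In our pencil the coefficient of $t$ has rank $\dim(\mathcal S)$, so $\sum_j\epsilon_j\leqslant\dim(\mathcal S)$. Transforming back gives polynomial null vectors $(a_j,b_j)$ of degrees $\epsilon_j$ that are linearly independent at every $t$. They satisfy $\beta a_j(t)=(t-\Sigma)\Gamma b_j(t)$. Multiplying the coefficient of $t^k$ by $\Sigma^k$ and summing over $k$ gives $\rho_{a_j}(\theta)=0$. Thus $a_j$ is a relation with companion $\Gamma b_j$. □

The last lemma is a linear analogue of Freiman's lemma, closely related to Castelnuovo's bound on the number of quadrics containing a variety. The passage to initial exponents is a standard device; see Kaveh & Khovanskii (2012).

**LEMMA A3.** *Let $\mathcal F$ be a real vector space of dimension $w$, consisting of $\mathbb R^p$-valued rational functions and having rank $k$ over $\mathbb R(t)$. Then*
$$\dim\operatorname{span}\{ff^{\mathrm T}:f\in\mathcal F\}\geqslant(k+1)w-k(k+1)/2 .$$

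*Proof.* The case $k=0$ is trivial. Otherwise, select $k$ coordinates on which the rank is still $k$. Deleting the others is injective on $\mathcal F$ and cannot increase the left side, so we may assume $p=k$. Choose $t_0$, not a pole, at which the values $f(t_0)$ fill $\mathbb R^k$.

Identify $f$ with the power series $x^{\mathrm T}f(t_0+s)$ in the variables $(s,x_1,\ldots,x_k)$. By polarization, the space in the lemma is then identified with the span of all products of two such series. For a nonzero series, let $\nu$ be the lexicographically smallest exponent vector that occurs in it. The map $\nu$ is additive over products. By Gaussian elimination, the number of its values on a finite-dimensional space equals the dimension of that space.

Hence $\mathcal A=\nu(\mathcal F\setminus\{0\})$ has $w$ elements, and the required dimension is at least $|\mathcal A+\mathcal A|$. The set $\mathcal A$ contains the exponent vectors of $x_1,\ldots,x_k$. If $w=k$, then $|\mathcal A+\mathcal A|=k(k+1)/2$, as claimed. If $w>k$, it also contains the exponent vector of some $s^ix_j$ with $i>0$, so its affine hull has dimension $k$.

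Freiman's lemma (Tao & Vu, 2006, Lemma 5.13) states that a finite set whose affine hull has dimension $k$ satisfies $|\mathcal A+\mathcal A|\geqslant(k+1)|\mathcal A|-k(k+1)/2$. This completes the proof. □

### *Proofs*

*Proof of Proposition* 1. Suppose the decomposition exists, and apply Lemma A2 with $\mathcal S=\mathcal S_1$. The pencil has $p+\dim(\mathcal S_1)$ columns, all with values in $\mathcal S_1+\mathcal S_2$. Its nullity is therefore at least $m$, and Lemma A1(c) gives the bound on the indices.

Conversely, take $m$ basic relations of smallest degree, and let $\mathcal S_1$ be spanned by the coefficients $z_{jk}$ $(k<\kappa_j)$ of their companions. Then $\dim(\mathcal S_1)\leqslant q$. Comparing coefficients in $(t-\Sigma)z_j=\beta a_j$ gives
$$\Sigma z_{jk}=z_{j,k-1}-\beta a_{jk},\qquad \beta a_{j\kappa_j}=z_{j,\kappa_j-1},$$
where $z_{j,-1}=0$. The first identity shows that $\Sigma\mathcal S_1\subseteq\mathcal S_1+\mathcal B$. The second, with Lemma A1(a), shows that $\beta$ maps an $m$-dimensional subspace into $\mathcal S_1$. Take $\mathcal S_2$ to be the orthogonal complement of $\mathcal S_1$ in $\mathcal S_1+\mathcal B$. □

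*Proof of Proposition* 2. Part (i) is (5) with $s=r$ and $s=1$. For (ii) and (iii), apply Proposition 1 with $\mathcal S_1$ the inner or partial envelope and $\mathcal S_1+\mathcal S_2=\mathcal S_1+\mathcal B$. For (iv), the recursion $\mathcal K_{s+1}=\mathcal B+\mathcal K_s+\Sigma\mathcal K_s$ shows by induction that the replacement changes no $\mathcal K_s$. □

*Proof of Proposition* 3. Let $(\Delta,E)$ be normal with mean zero and covariance $J^{-1}$. Then $\Delta$ and $E$ are independent, $\operatorname{var}\{\operatorname{vec}(\Delta)\}=V_{\rm sm}$, and $\operatorname{cov}(E_{ab},E_{cd})=\Sigma_{ac}\Sigma_{bd}+\Sigma_{ad}\Sigma_{bc}$.

Take $\Lambda=(y_1,\ldots,y_m)$ with $y_j\perp\mathcal K_{d_j+1}$. Then
$$\sum_jy_j^{\mathrm T}\Phi_{a_j}(\Delta,E)=\operatorname{tr}(M\Delta)+\operatorname{tr}(KE),$$
where
$$M=\sum_\lambda A(\lambda)\Lambda^{\mathrm T}P_\lambda,\qquad K=\sum_{j,k}z_{jk}y_j^{\mathrm T}\Sigma^k=\sum_\lambda Z(\lambda)\Lambda^{\mathrm T}P_\lambda .$$
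The variance of this quantity is
$$\operatorname{tr}(\Sigma_X^{-1}M\Sigma M^{\mathrm T})+\operatorname{tr}(\Sigma K\Sigma K^{\mathrm T})+\operatorname{tr}\{(K\Sigma)^2\}.$$
The first two terms sum to $\operatorname{vec}(\Lambda)^{\mathrm T}\langle D\rangle\operatorname{vec}(\Lambda)$.

We show that the third term vanishes. By (6), $z_{jk}\in\mathcal K_{d_j-k}$. If $v\in\mathcal K_s$, then $y_j^{\mathrm T}\Sigma^{k+1}v=0$ unless $d_j-k\leqslant s-1$. Thus $K\Sigma$ maps $\mathcal K_s$ into $\mathcal K_{s-1}$. It also maps $\mathbb R^r$ into $\mathcal K_r$. So $K\Sigma$ is nilpotent, and its square has trace zero.

Let $\psi=L^{\mathrm T}\operatorname{vec}(\Phi_{a_1},\ldots,\Phi_{a_m})$, a linear map with kernel $T_A$. We have shown that $\operatorname{var}(\psi)=L^{\mathrm T}\langle D\rangle L$, which is positive definite. The $mr-e(A)$ components of $\psi$ are therefore linearly independent.

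The covariance of $\operatorname{vec}(\Delta)$ with $\operatorname{tr}(M\Delta)$ is $\operatorname{vec}(\Sigma M^{\mathrm T}\Sigma_X^{-1})=\langle\Sigma_X^{-1}A\rangle\operatorname{vec}(\Lambda)$. The $J$-orthogonal projection of $(\Delta,E)$ onto $T_A$ is its residual from the regression on $\psi$, and $V(T_A)$ is the variance of the first component of that projection. This gives (7).

It follows that $g(T_A)=\operatorname{tr}\{(L^{\mathrm T}\langle D\rangle L)^{-1}L^{\mathrm T}\langle C\rangle L\}$. This is the trace of the compression of $\langle D\rangle^{-1/2}\langle C\rangle\langle D\rangle^{-1/2}$ to a subspace of codimension $e(A)$. That matrix has eigenvalues in $[0,1]$ and trace $\sum_i\varphi_A(\lambda_i)$, which proves (8). □

*Proof of Theorem* 1. Fix $\theta\in\mathcal M_\kappa$. For $\theta'=(\beta',\Sigma')$ near $\theta$, the vectors $\Sigma'^k\beta_i'$ $(k<\kappa_i)$ remain independent. Let $\mathcal H_s(\theta')$ be the span of those with $k<s$. We claim that $\theta'\in\mathcal M_\kappa$ if and only if
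$$\Sigma'^{\kappa_j}\beta'_j\in\mathcal H_{\kappa_j+1}(\theta')\qquad(j=1,\ldots,p).\tag{A2}$$

If $\theta'\in\mathcal M_\kappa$, then $\mathcal H_s(\theta')\subseteq\mathcal K_s(\theta')$ and the dimensions agree by (5), so (A2) holds. Conversely, (A2) gives $\operatorname{span}(\beta')\subseteq\mathcal H_1$ and $\Sigma'\mathcal H_s\subseteq\mathcal H_{s+1}$. By induction $\mathcal K_s(\theta')=\mathcal H_s(\theta')$ for all $s$, which proves the claim.

Let $Q_j(\theta')$ project onto $\mathcal H_{\kappa_j+1}(\theta')^\perp$, and let $a_j$ be the basic relations at $\theta$. Near $\theta$, condition (A2) is equivalent to
$$L_j^{\mathrm T}Q_j(\theta')\rho_{a_j}(\theta')=0\qquad(j=1,\ldots,p).$$
Because $\rho_{a_j}(\theta)=0$, the derivatives of the left sides at $\theta$ are $L_j^{\mathrm T}\Phi_{a_j}$. Their components are linearly independent by Proposition 3. The implicit function theorem now gives regularity and $T_\kappa=T_A$. The codimension $\sum_j\{r-\dim(\mathcal K_{\kappa_j+1})\}$ equals (9) by (5). □

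*Proof of Theorem* 2. Call $(W\beta,W\Sigma-\Sigma W)$, with $W$ skew-symmetric, a rotation. Since $\mathcal M$ is coordinate-free, $T_{\mathcal M}$ contains all rotations. It also contains every $(0,E)$ with $\operatorname{span}(E)\subseteq\mathcal U$, where $\mathcal U$ is as in Definition 1.

*Step* 1: *relations preserved by the model when $u=r$.* Let $T_1\subseteq T_{\mathcal M}$ be the span of the perturbations just listed. Apply Lemma A2 to $\mathcal S=\mathcal U^\perp$, which has dimension at most $q$. We obtain a system $A$ of $m$ relations with $\sum_jd_j\leqslant q$. Put $k=p-m$.

Orthogonal transformations preserve relations, so each $\Phi_{a_j}$ vanishes on rotations. It also vanishes on the perturbations $(0,E)$ above, because the companions take values in $\mathcal S$. Hence $T_1\subseteq T_A$. By Lemma A1(d) and Theorem 1, also $T_\kappa\subseteq T_A$.

By Lemma A1(c), the $m$ smallest indices sum to at most $q$. So (5) gives $\dim(\mathcal K_{d_j+1})\leqslant q+k(d_j+1)$, and
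$$e(A)\leqslant pq+km.\tag{A3}$$
The whole parameter space has dimension $r(r-1)/2+(p+1)r$. Proposition 3 therefore gives
$$\dim(T_A)=r(r-1)/2+(k+1)r+e(A).\tag{A4}$$

*Step* 2: *a lower bound for $\dim(T_1)$ when $u=r$.* If a rotation is zero, then $W$ commutes with $\Sigma$ and annihilates $\beta$. It then annihilates $\mathcal E=\mathbb R^r$. The rotations thus form a space of dimension $r(r-1)/2$.

Consider the rational matrix function $\beta^{\mathrm T}(t-\Sigma)^{-1}\beta$. It is invariant under orthogonal transformations, so its derivative with respect to $\theta$ vanishes on rotations. Its derivative in the direction $(0,xx^{\mathrm T})$ is $f_xf_x^{\mathrm T}$, where
$$f_x(t)=\beta^{\mathrm T}(t-\Sigma)^{-1}x .$$

Expansion at $t=\infty$ shows that $f_x=0$ only if $x\perp\mathcal E$. Hence $\mathcal F=\{f_x:x\in\mathcal U\}$ has dimension $\dim(\mathcal U)\geqslant r-q$. A rational vector $a(t)$ is orthogonal to all of $\mathcal F$ exactly when $(t-\Sigma)^{-1}\beta a(t)$ takes values in $\mathcal S$. Such vectors correspond one-to-one with the null vectors of the pencil in Lemma A2. So $\mathcal F$ has rank $p-m=k$, and Lemma A3 yields
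$$\dim(T_1)\geqslant r(r-1)/2+(k+1)(r-q)-k(k+1)/2 .$$

Subtracting this from (A4), we find that the terms in $r$ cancel:
$$\dim(T_A)-\dim(T_1)\leqslant(k+1)q+k(k+1)/2+e(A)\leqslant c.\tag{A5}$$
To check the last inequality when $m=0$, use $e(A)=0$ and $p+1\leqslant2p$. When $m\geqslant1$, use (A3), $k+1\leqslant p$, and
$$km+k(k+1)/2=p(p+1)/2-m(m+1)/2 .$$
Thus every subspace of $T_A$, and in particular $T_\kappa$, has dimension at most $c$ modulo $T_1$.

*Step* 3: *general $u$.* Write matrices in blocks according to $\mathcal E\oplus\mathcal E^\perp$, so that $\Sigma$ is block diagonal. Let
$$N=\{(0,E):\operatorname{span}(E)\subseteq\mathcal E^\perp\}.$$
Define $T_1$ as before, but use only matrices $W$ whose diagonal block on $\mathcal E^\perp$ is zero. Then $T_1\subseteq T_{\mathcal M}$, the spaces $T_1$ and $N$ are $J$-orthogonal, and $T_1+N$ contains all rotations. Since $V(N)=0$,
$$V(T_1+N)=V(T_1)\leqslant V_{\mathcal M}.\tag{A6}$$

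Along a smooth curve through $\theta$ in $\mathcal M_\kappa$, the envelope is the column space of a matrix of constant rank, and so varies smoothly. A smooth family of orthogonal transformations, starting at the identity, carries it back to $\mathcal E$. The transformed curve consists of a regression on $\mathcal E$ with indices $\kappa$, together with a covariance matrix on $\mathcal E^\perp$.

Every element of $T_\kappa$ is therefore the sum of a rotation, an element of $N$, and a tangent vector to the index model on $\mathcal E$. Steps 1 and 2 apply to the regression on $\mathcal E$. They show that $T_0=T_\kappa\cap(T_1+N)$ has codimension at most $c$ in $T_\kappa$.

*Step* 4: *variances.* Let $T_2$ be the $J$-orthogonal complement of $T_0$ in $T_\kappa$, and put $R=V(T_2)$. Then $0\leqslant R\leqslant V_{\rm sm}$ and $\operatorname{rank}(R)\leqslant c$. By (A6),
$$V_\kappa=V(T_0)+R\leqslant V_{\mathcal M}+R .$$
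Since $\operatorname{tr}(V_{\rm sm}^{-1}R)\leqslant\operatorname{rank}(R)$, part (i) follows.

For (ii), each $\dim(\mathcal K_s)$ is integer-valued, bounded and lower semicontinuous. Any nonempty relatively open subset of $\mathcal M$ contains a point that maximizes $\sum_{s\leqslant r}\dim(\mathcal K_s)$ over that subset. Near such a point all these dimensions are constant on $\mathcal M$. This proves density, and openness is immediate.

At such a point $T_{\mathcal M}\subseteq T_\kappa$, so $0\leqslant V_\kappa-V_{\mathcal M}\leqslant R$, which gives the rank bound. If $u=r$, then $N=\{0\}$ and $T_0\subseteq T_{\mathcal M}\subseteq T_\kappa$, which gives the codimension bound. □

*Proof of Corollary* 1. Take $A$ from Step 1 above. By (A5),
$$g_{\mathcal M}\leqslant g(T_1)\leqslant g(T_A)+c,$$
and (8) gives the upper bound. If the indices are locally constant, then $T_{\mathcal M}\subseteq T_\kappa\subseteq T_A$. So $g_{\mathcal M}\geqslant g(T_A)$, and the lower bound follows from (8) and (A3). Finally, $g_{\mathcal M}>c$ forces $m\geqslant1$. The decomposition then follows from Lemma A1(c) and Proposition 1. □

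*Proof of Proposition* 4. Fix $s>0$. Consider the pairs in which the $q$ smallest eigenvalues of $\Sigma$ are simple and equal to $1,\ldots,q$, and
$$\beta=s\,(\gamma_1+\cdots+\gamma_q,\ B).$$
Here $\gamma_1,\ldots,\gamma_q$ are corresponding unit eigenvectors, and $B$ has $p-1$ orthonormal columns that are orthogonal to them. This set is coordinate-free and has order at most $q$.

Given $\Sigma$, the matrix $\beta$ ranges over finitely many disjoint copies of a Stiefel manifold of dimension $b=(p-1)(r-q)-p(p-1)/2$. The set is thus a manifold of codimension
$$q+rp-b=r+pq+p(p-1)/2 .$$

On this set, $\dim(\mathcal K_i)\leqslant\min\{r,\ \min(i,q)+(p-1)i\}$. Let $\mathcal M$ be the relatively open subset on which equality holds for all $i$. It is nonempty: let the columns of $B$ have mutually orthogonal envelopes whose dimensions sum to $r-q$ and differ by at most one.

On $\mathcal M$ one index is $q$. The others exceed $q$ and differ from each other by at most one, and $u=r$. By (9), the index model has codimension $r-pq-p+1$. Hence $\mathcal M$ has codimension $c-1$ within it, and $g_\kappa\leqslant r-pq-p+1$.

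Now fix $\Sigma$ and $B$, and let $s\to0$. Let $T'$ be the $b$-dimensional space of tangent vectors $(\Delta,0)$ obtained by moving $B$ alone. Along any tangent vector $(\Delta,E)$ to $\mathcal M$, the derivatives of the $\gamma_i$ are $O(\|E\|)$. So $(\Delta,0)$ is within $O(s\|E\|)$ of $T'$.

A unit tangent vector that is $J$-orthogonal to $T'$ therefore has $\Delta=O(s)$. Summing over an orthonormal basis gives $\operatorname{tr}(V_{\rm sm}^{-1}V_{\mathcal M})=b+O(s^2)$. Thus
$$g_{\mathcal M}-g_\kappa\geqslant rp-b-(r-pq-p+1)-O(s^2)=c-q-1-O(s^2).\qquad\square$$

*Proof of Theorem* 3. We prove (ii) first. Put $\delta=(r/n)^{1/2}$, $\Delta=\hat\beta-\beta$ and $E=S-\Sigma$. Both matrices have spectral norm $O_p(\delta)$. For $\Delta$ this follows from its variance. For $E$ it follows from the normal-theory bound that $\|S-\Sigma\|$ has expectation of order at most $\|\Sigma\|(\delta+\delta^2)$ (Vershynin, 2018, Theorem 4.7.1).

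Hence $S^k\hat\beta_j=\Sigma^k\beta_j+O_p(\delta)$ for $k\leqslant h$. If the earlier decisions in Step 1 of §3·5 are correct, the next distance differs from its population value by $O_p(\delta)$, because the retained vectors are uniformly independent. The population value is either zero or bounded away from zero. By induction, all decisions are correct with probability tending to one.

On that event, the coefficients of $\hat A$ are within $O_p(\delta)$ of those of $A$, which are bounded. Also $\hat Q_j=\hat L_j\hat L_j^{\mathrm T}$ is within $O_p(\delta)$ of $Q_j=L_jL_j^{\mathrm T}$. Apart from its leading vector, $\rho_{a_j}(\hat\beta,S)$ involves only the regressors of Step 2. Therefore
$$\hat\rho_j=\hat Q_j\rho_{a_j}(\hat\beta,S)=Q_j\Phi_{a_j}(\Delta,E)+O_p(\delta^2).\tag{A7}$$

Next we show that $D(\lambda)$ is uniformly positive definite for bounded $\lambda$. If not, then along a subsequence there are unit vectors $v$ and bounded $\lambda$ with $A(\lambda)v\to0$ and $Z(\lambda)v\to0$. Passing to a further subsequence, we may assume that the pattern of retained vectors up to exponent $h$ is constant, and that $A$, $\lambda$ and $v$ converge.

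The nonzero singular values of $(\beta,\ldots,\Sigma^h\beta)$ are bounded below, since the retained columns form a submatrix of the same rank. So the polynomial $b$ in (A1) has distance tending to zero from the span of the $t^ia_j$ $(i\leqslant h-\kappa_j)$. These polynomials remain independent in the limit, by the unit triangular structure in Lemma A1(a). In the limit, then, $A(\lambda)v=0$ and $b=Aw$ for a polynomial vector $w$. As in Lemma A1(b), this forces $v=0$, a contradiction.

With $Q=LL^{\mathrm T}$, write
$$W=L(L^{\mathrm T}\langle D\rangle L)^{-1}L^{\mathrm T}=Q(Q\langle D\rangle Q+I-Q)^{-1}Q .$$
The inverse is bounded, by the preceding argument. The matrices $\langle D\rangle$ and $\langle\Sigma_X^{-1}A\rangle$ are polynomials in $\Sigma$ of bounded degree with bounded coefficients. The sample versions of $W$ and $\langle\Sigma_X^{-1}A\rangle$ therefore have errors $O_p(\delta)$ in spectral norm.

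Substituting (A7) in (10) gives the stated expansion, with
$$\xi=\operatorname{vec}(\Delta)-\langle\Sigma_X^{-1}A\rangle W\operatorname{vec}\{\Phi_{a_1}(\Delta,E),\ldots,\Phi_{a_m}(\Delta,E)\}.$$
This is the linear map whose variance under $J^{-1}$ was found in Proposition 3. Here $\Delta$ and $E$ are independent and have mean zero. Their covariances are the two blocks of $J^{-1}$, divided by $n$ and $n-p-1$ respectively. This proves (ii).

In (i), the conditions of (ii) hold automatically, and $A$ contains all the basic relations because $\kappa_j\leqslant r$. The result follows from Theorem 1 and the joint asymptotic normality of $n^{1/2}(\Delta,E)$. □
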